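\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{Local volume and a Wiener test for pointwise density estimation\\ on arbitrary bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

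\begin{document}
\maketitle

\begin{abstract}
We ask when smoothness can compensate for geometry in the estimation of a density at a point $t$ of a known bounded domain of $\R^d$. No condition is placed on the shape of the domain. Let $v(h)$ be its volume within distance $h$ of $t$. Under the sole assumption $v(h)\gtrsim h^\alpha$, an adaptive local polynomial estimator attains, up to a logarithm, an explicit rate over every H\"older-type class. In the plane, its exponent is the best possible under this assumption for smoothness $s\le\alpha$. A zero--one law follows: either the minimax exponent tends to $1/2$ as $s\to\infty$, or no $s$ gives a polynomial rate. For analytic densities, the rate is polynomial on every domain, and it is $n^{-1/2+o(1)}$ if and only if the domain is not thin at $t$ in the sense of pluripotential theory. When there is no other thin point, the exponent is half the plurisubharmonic measure of the domain at $t$. The rate $n^{-1/2+o(1)}$ holds whenever $\int_0 \mathrm{d}h/(h\lvert\log v(h)\rvert)=\infty$, and this test is exact on a family of planar cusps. Below that threshold, volume no longer decides: an exponential cusp bent along $x_2=x_1^a$ has this rate for every rational $a\ge1$, but not for $a=\sqrt2$.
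\end{abstract}

\section{Introduction}\label{sec:intro}

Near a regular boundary, a density can be estimated as fast as in the interior of its support. Boundary kernels (M\"uller and Stadtm\"uller, 1999) and local polynomials (Cheng, Fan and Marron, 1997; Cattaneo, Jansson and Ma, 2020) both achieve this. For irregular regions there are diffusion estimators (Botev, Grotowski and Kroese, 2010) and penalized likelihoods (Ferraccioli et al., 2021). Much less is known about what any method can achieve at a singular point of such a region.

Bertin, Klutchnikoff and Ouimet (2025) took up this question with a local polynomial estimator that is defined on every domain. They control it through the smallest eigenvalue of a local Gram matrix, and leave open how their geometric factor behaves in general. At the tip of the sector $\{0\le x_1\le1,\ 0\le x_2\le x_1^k\}$ with $k>2$, their rate does not improve beyond smoothness $s=1$.

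The closest work to ours is Bertin and Klutchnikoff (2026), who replace the eigenvalue by a Christoffel function. They obtain the minimax rate $n^{-s/(2s+\alpha)}$ under two conditions. The local volume $v(h)$ must be of order $h^\alpha$. In addition, a Bernstein--Markov inequality must hold: the value of a polynomial at the target is bounded by a constant times its root mean square on each small neighborhood. This covers sectors, and parallels regression with a degenerate design (Ga\"iffas, 2005). They point out that the first condition does not imply the second. They also exhibit an exponential cusp on which the rate is logarithmic for every $s$.

Two questions remain. First, is smoothness still useful when the Bernstein--Markov condition is dropped? The general substitute for it is the Remez inequality of Brudnyi and Ganzburg (1973). That inequality costs a factor $h^{-m(\alpha-d)}$ in degree $m$, which cancels the whole gain in bias once $\alpha\ge d+1$. Second, can any amount of smoothness restore a fast rate at points as poor as the tip of an exponential cusp? The natural candidate is analyticity. It gives the parametric rate up to logarithms on the line and on an interval (Golubev and Levit, 1996; Ibragimov, 2001).

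This paper answers both questions for the pointwise $L^2$ risk on known bounded domains, in every dimension.
\begin{enumerate}
\item A polynomial lower bound on $v(h)$ is enough by itself. It yields an explicit exponent, which tends to $1/2$ as $s\to\infty$ (Theorem~\ref{thm:holder}). Without such a bound, no finite smoothness gives a polynomial rate (Corollary~\ref{cor:zeroone}).
\item For analytic densities the rate is always polynomial. It is \emph{nearly parametric}, meaning $n^{-1/2+o(1)}$, exactly when the domain is not thin at the target. If there is no other thin point, we identify the exponent (Theorem~\ref{thm:analytic}).
\item An integral test of Wiener type on $v(h)$ guarantees the nearly parametric rate for analytic densities (Theorem~\ref{thm:wiener}). Planar cusps show that the test is sharp (Theorem~\ref{thm:cusps}).
\end{enumerate}
One procedure, which is not told the smoothness, attains both the H\"older rates and the nearly parametric rates. We prove that the H\"older exponent is the best possible for $d=2$ and $s\le\alpha$. For larger $s$ our bounds do not match, although both approach $1/2$ like a power of $s$ (Theorem~\ref{thm:zigzag}).

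For convex classes, the minimax risk is governed by a modulus of continuity (Donoho and Liu, 1991). The difficulty is to evaluate it on an arbitrary set. Our upper bounds rest on one observation. A polynomial can be much smaller on the domain than on the surrounding cube only if its effective degree at that scale is high, and then it becomes much smaller at the next scale. The loss in the Remez inequality therefore cannot persist over many scales.

Several tools are borrowed. Lemma~\ref{lem:twoconst} is a version of the Remez inequality of Brudnyi (1999), and its iteration is modeled on the boundary estimate of Maz'ya (1970). Sufficient conditions of Wiener type in $\C^d$ go back to Siciak (1997), and we claim no priority for the qualitative test as a statement about plurisubharmonic functions. Potential-theoretic exponents are familiar in the extrapolation of analytic functions of one variable (Demanet and Townsend, 2019). Our lower bounds use the Ohsawa--Takegoshi theorem as in Demailly (1992), with an additional argument to obtain estimates on an arbitrary real set.

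Section~\ref{sec:framework} defines the function classes and thinness. Section~\ref{sec:procedure} describes the procedure, and Section~\ref{sec:results} states the results. Section~\ref{sec:lemmas} collects technical lemmas, and Section~\ref{sec:proofs} contains the remaining proofs.

\section{Framework}\label{sec:framework}

Let $\dom\subset\R^d$ be a known bounded Borel set. After a translation, the point of estimation is $t=0\in\dom$. Write $\|\cdot\|$ for the sup norm on $\R^d$ and on $\C^d$, and set
\[
\V(h)=\{x\in\dom:\|x\|\le h\},\qquad v(h)=\Leb\{\V(h)\},\qquad \DD_R=\{z\in\C^d:\|z\|<R\}.
\]
Our only standing assumption is that $v(h)>0$ for all $h>0$. It holds whenever $\dom$ is the closure of an open set. A radius $\rho>0$ is fixed throughout.

We observe independent variables $X_1,\dots,X_n$ with Lebesgue density $f$ on $\dom$. For a class $\mathcal F$ of densities, the risk, the minimax risk and the minimax exponent are
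\[
R_n(\tilde f,f)=\big(\EE[\{\tilde f(0)-f(0)\}^2]\big)^{1/2},\quad
N_n(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}R_n(\tilde f,f),\quad
\theta(\mathcal F)=\liminf_{n\to\infty}\frac{-\log N_n(\mathcal F)}{\log n}.
\]
The letters $c$ and $C$ denote positive constants. They may change from line to line and may depend on the domain and the class, but not on $n$ or $f$.

\subsection{H\"older-type and analytic classes}

Let $\Pol_m$ be the space of real polynomials on $\R^d$ of degree at most $m$, and let $m(s)=\lceil s\rceil-1$. The first class below is that of Bertin, Klutchnikoff and Ouimet (2025).

\begin{definition}
For $s,L>0$, the class $\Sigma(s,L)$ consists of the densities $f$ on $\dom$ for which some $q\in\Pol_{m(s)}$ satisfies
\begin{equation}\label{eq:holder}
|f(x)-q(x)|\le L\|x\|^s,\qquad x\in\V(\rho).
\end{equation}
For $R>\rho$ and $L>1/\Leb(\dom)$, the class $\A=\A(R,L)$ consists of the densities on $\dom$ that agree on $\V(\rho)$ with a function which is holomorphic and bounded by $L$ on $\DD_R$.
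\end{definition}

\subsection{Thinness}

An upper semicontinuous function on an open subset of $\C^d$ is plurisubharmonic (psh) if its restriction to each complex line is subharmonic, the value $-\infty$ being allowed. The basic example is $\log|G|$ with $G$ holomorphic; see Klimek (1991). We use the standard notions of thinness and plurisubharmonic measure, modified to ignore Lebesgue null subsets of $\R^d$.

\begin{definition}
A Borel set $E\subset\R^d$ is \emph{thin} at $x\in\R^d$ if there are a complex neighborhood $U$ of $x$, a psh function $u$ on $U$ and a real number $b<u(x)$ such that $u\le b$ almost everywhere on $E\cap U$. The \emph{plurisubharmonic measure} of $\V(h)$ at the origin is, for $h\le\rho<R$,
\[
\omega(h)=\inf\big\{-u(0):\ u\text{ is psh on }\DD_R,\ u\le0,\ u\le-1\text{ a.e. on }\V(h)\big\}.
\]
We write $\omega=\omega(\rho)$.
\end{definition}

Clearly $0\le\omega(h)\le1$. If $\dom$ is not thin at $0$, then $\omega(h)=1$ for every $h$.

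\section{Statistical procedure}\label{sec:procedure}

\subsection{Local polynomial estimators}

We use the projection estimator of Bertin, Klutchnikoff and Ouimet (2025), but replace its box kernel by a weight that reaches all scales. For $s>0$, let
\[
w_s(x)=\frac{\1_{\V(\rho)}(x)}{1+n\,(\|x\|/\rho)^{2s}\,v(\|x\|)}.
\]
Weights adapted to the approximation error in \eqref{eq:holder} go back to Sacks and Ylvisaker (1978). Let $H_s$ be a column vector whose entries form an orthonormal basis of $\Pol_{m(s)}$ in $L^2(w_s)$. Define
\begin{equation}\label{eq:estimator}
\hat f_s(0)=\frac1n\sum_{i=1}^n H_s^\top(0)H_s(X_i)\,w_s(X_i).
\end{equation}
Its accuracy is governed by the reciprocal Christoffel function
\[
K_s=H_s^\top(0)H_s(0)=\sup\Big\{P(0)^2:\ P\in\Pol_{m(s)},\ \int P^2w_s\le1\Big\}.
\]
This quantity depends on $n$ and is known to the statistician. Constant polynomials show that $K_s\ge1/v(\rho)$.

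\subsection{Selection procedure}

On an arbitrary domain, the summands in \eqref{eq:estimator} can be very large on small sets. We therefore combine medians of means (Nemirovsky and Yudin, 1983) with the intersection rule of Goldenshluger and Nemirovski (1997).

Let $N=\lceil\log n\rceil$ and $s_i=i/N$ for $1\le i\le N^2$. For large $n$, form $16N$ disjoint blocks of $\lfloor n/(16N)\rfloor$ observations. Average the summands of \eqref{eq:estimator} with $s=s_i$ over each block, and let $\tilde f_i$ be a median of these averages. Put
\[
I_i=[\tilde f_i-\Delta_i,\ \tilde f_i+\Delta_i],\qquad \Delta_i=\log n\,\sqrt{K_{s_i}/n}.
\]
Take the largest $i$ for which $I_1\cap\dots\cap I_i$ is nonempty. The final estimator $\hat f(0)$ is the midpoint of this intersection, truncated to $[0,\log n]$.

\section{Main results}\label{sec:results}

\subsection{General results}

The first result reduces the study of $\hat f$ to that of $K_s$.

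\begin{proposition}[Oracle-type inequality]\label{prop:oracle}
For every $s,L>0$ and all large $n$,
\[
\sup_{f\in\Sigma(s,L)}R_n(\hat f,f)\le3\min_{i:\,s_i\le s}\Delta_i .
\]
The same bound holds over $\A(R,L)$, with the minimum taken over all $i\le N^2$.
\end{proposition}

The second bounds the Christoffel function of any set, in any degree, by local volumes alone. Let $\Lambda(h)=\log\{(2h)^d/v(h)\}\ge0$. For $\varepsilon\in(0,1)$ and $0<r\le h$, define the Wiener integral
\[
\mathcal W_\varepsilon(r,h)=(1-\varepsilon)\int_r^h\frac{\mathrm{d}\tau}{\tau\{C_\varepsilon+\Lambda(\tau)\}}.
\]
The constant $C_\varepsilon$ is given in Lemma~\ref{lem:iterate} and depends only on $d$ and $\varepsilon$.

\begin{proposition}[Wiener-type inequality]\label{prop:wiener}
Let $m\ge0$, $0<r\le h$ and $\varepsilon\in(0,1)$. Every $P\in\Pol_m$ with $\int_{\V(h)}P^2\le1$ satisfies
\[
\log|P(0)|\le\frac12\log\frac2{v(r)}+m\,\frac{C_\varepsilon+\Lambda(h)}{1-\varepsilon}\,\exp\{-\mathcal W_\varepsilon(r,h)\}.
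\]
\end{proposition}

The choice $r=h$ gives a Remez inequality, with a loss linear in $m$. Each smaller scale reduces that loss by a further factor.

\subsection{Densities of finite smoothness}

\begin{assumption}\label{ass:vol}
There are $c_0>0$ and $\alpha\ge d$ such that $v(h)\ge c_0h^\alpha$ for all $h\in(0,\rho]$. We write $k=\alpha-d+1\ge1$.
\end{assumption}

For a planar sector of width $x_1^k$, this $k$ is the order of the sector. Define
\begin{equation}\label{eq:thetastar}
\theta^\star(s)=\frac12\bigg(1-\prod_{l\ge0}\frac{\alpha+2kl}{\alpha+2kl+2\sigma_l}\bigg),\qquad \sigma_l=\min\{1,(s-kl)_+\}.
\end{equation}
Only finitely many factors differ from one.

\begin{theorem}[Rates from volume alone]\label{thm:holder}
Under Assumption~\ref{ass:vol}, for every $s,L>0$ and all large $n$,
\[
\sup_{f\in\Sigma(s,L)}R_n(\hat f,f)\le C\,n^{-\theta^\star(s)}\log n .
\]
Moreover, for $s\ge1$,
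\begin{equation}\label{eq:deficit}
1-2\theta^\star(s)\le\Big(\frac{\alpha+2}{\alpha+2s}\Big)^{1/k}.
\end{equation}
\end{theorem}

When $\alpha=d$, the product telescopes and gives the classical exponent $s/(2s+d)$. When $s\le1$, it gives $s/(2s+\alpha)$. In general, $\theta^\star$ increases on each interval $[kl,kl+1]$ and is constant between these intervals.

\begin{corollary}[Zero--one law]\label{cor:zeroone}
Fix $L>0$. If Assumption~\ref{ass:vol} holds for some $\alpha$, then $\theta(\Sigma(s,L))\to1/2$ as $s\to\infty$. Otherwise, $\theta(\Sigma(s,L))=0$ for every $s$.
\end{corollary}

\subsection{Analytic densities}

For analytic densities, the dividing line is thinness, and exponents strictly between $0$ and $1/2$ occur. The next theorem makes no assumption on the decay of $v$.

\begin{theorem}[Thinness determines the rate]\label{thm:analytic}
The following assertions hold for $\A=\A(R,L)$.
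\begin{enumerate}
\item On every domain, $\omega>0$ and $N_n(\A)\le n^{-\omega/2+o(1)}$.
\item If $\dom$ is not thin at $0$, then
$cn^{-1/2}\le N_n(\A)\le\sup_{f\in\A}R_n(\hat f,f)\le n^{-1/2+o(1)}$.
\item If $\dom$ is thin at $0$, there is $\eta>0$ such that $N_n(\A)\ge n^{-1/2+\eta}$ for all large $n$.
\item If $\V(\rho)$ is thin at no point of its closure except possibly $0$, then $N_n(\A)=n^{-\omega/2+o(1)}$.
\end{enumerate}
\end{theorem}

In particular, whether the rate is nearly parametric depends only on the germ of $\dom$ at the target, and not on $\rho$, $R$ or $L$.

\begin{theorem}[Wiener test]\label{thm:wiener}
If
\begin{equation}\label{eq:test}
\int_0\frac{\mathrm{d}h}{h\,\lvert\log v(h)\rvert}=\infty,
\end{equation}
where the divergence is at $0$, then $\dom$ is not thin at $0$. Hence $\hat f$ is nearly parametric over $\A$. Under the stronger Assumption~\ref{ass:vol}, for every $\eta>0$ and all large $n$,
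\begin{equation}\label{eq:second}
\sup_{f\in\A}R_n(\hat f,f)\le n^{-1/2}\exp\big\{(\log n)^{1-1/k+\eta}\big\}.
\end{equation}
\end{theorem}

The test can be applied at any point. For instance, the hypothesis of item~4 of Theorem~\ref{thm:analytic} holds if every nonzero point of the closure of $\V(\rho)$ is the vertex of a truncated open cone contained in $\V(\rho)$.

\subsection{Sharpness on planar cusps}

Let $\chi$ be continuous and nondecreasing on $[0,1]$, with $0<\chi(\tau)\le\tau$ for $\tau>0$. Let $\psi$ be Lipschitz, with $0\le\psi(\tau)\le\tau$. The cusp with spine $\psi$ and width $\chi$ is
\[
\dom(\psi,\chi)=\{x\in\R^2:\ 0\le x_1\le1,\ \psi(x_1)\le x_2\le\psi(x_1)+\chi(x_1)\}.
\]
It is the image of the straight cusp $\dom(0,\chi)$ under an area-preserving bi-Lipschitz map. On it we have $x_1\le\|x\|\le2x_1$, so that for $h\le1$,
\begin{equation}\label{eq:cuspvol}
\int_0^{h/2}\chi\le v(h)\le\int_0^h\chi .
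\end{equation}

Given $0=t_0<t_1<\cdots$ with gaps at least $1$, put $a_j=e^{-t_j}$. The associated \emph{zigzag} is the function that is affine on each $[a_j,a_{j-1}]$, vanishes at $a_j$ for even $j$, and equals $a_j$ at $a_j$ for odd $j$. It is $2$-Lipschitz. Let $\psi_{\mathrm{fac}}$ and $\psi_{\exp}$ be the zigzags with $t_j=j!$ and $t_j=e^j$, respectively, for $j\ge1$.

\begin{theorem}[Sheared polynomial sectors]\label{thm:zigzag}
Let $\chi(\tau)=\tau^k$ with $k\ge1$, so that $v(h)\asymp h^\alpha$ with $\alpha=k+1$.
\begin{enumerate}
\item On $\dom(\psi_{\mathrm{fac}},\chi)$, we have $\theta(\Sigma(s,L))=\theta^\star(s)$ for all $s\le\alpha$ and $L>0$.
\item Let $k>e$. On $\dom(\psi_{\exp},\chi)$, there are $c,s_0>0$, independent of $s$ and $L$, such that for each $s\ge s_0$, each $L>0$ and all large $n$,
\[
N_n(\Sigma(s,L))\ge n^{-1/2+cs^{-e/k}}.
\]
On the same domain, $N_n(\A)\ge n^{-1/2}\exp\{c'(\log n)^{1-e/k}\}$ for some $c'>0$ and all large $n$.
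\end{enumerate}
\end{theorem}

\begin{remark}
On the straight sector, the exponent is $s/(2s+\alpha)$ (Bertin and Klutchnikoff, 2026), whose distance to $1/2$ is of order $1/s$. After a Lipschitz shear, this distance can lie between $cs^{-e/k}$ and $Cs^{-1/k}$. Thus \eqref{eq:deficit} and \eqref{eq:second} have the right form, up to the replacement of $1/k$ by $e/k$. We have not determined the optimal constant between $1$ and $e$, nor the exact worst-case exponent for $s>\alpha$.
\end{remark}

\begin{theorem}[Thin and non-thin cusps]\label{thm:cusps}
\leavevmode
\begin{enumerate}
\item If $\psi=0$, or if $\psi(\tau)=\tau^a$ with $a\ge1$ rational, then $\dom(\psi,\chi)$ is not thin at $0$, whatever the width $\chi$.
\item The cusp $\dom(\psi_{\exp},\chi)$ is thin at $0$ if and only if \eqref{eq:test} fails.
\item If $\psi(\tau)=\tau^{\sqrt2}$ and $\chi(\tau)=e^{-1/\tau}$, then $\dom(\psi,\chi)$ is thin at $0$.
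\end{enumerate}
\end{theorem}

Whenever \eqref{eq:test} fails for a width $\chi$, there are therefore two cusps of that width, only one of which has a nearly parametric rate over $\A$. On the straight exponential cusp, every finite smoothness has exponent $0$, while analytic densities have exponent $1/2$. Bending this cusp along $\tau^{3/2}$ preserves the exponent $1/2$. Bending it along $\tau^{\sqrt2}$ gives an exponent strictly between $0$ and $1/2$.

The proof of item~1 is the analytic arc argument of Ple\'sniak (1984). Item~3 is a quantitative version, for a set of positive area, of the thinness of the curves $x_2=x_1^a$ with $a$ irrational. The latter answers a question of Sadullaev and is due to Levenberg and Poletsky (1999).

\section{Preliminary technical lemmas}\label{sec:lemmas}

Besides elementary properties of psh functions, we use three published results.
\begin{itemize}
\item[(S)] If $l\ge1$ and $|\varphi^{(l)}|\ge a>0$ on an interval, the subset of that interval where $|\varphi|\le\eta$ has length at most $C_l(\eta/a)^{1/l}$. See Carbery, Christ and Wright (1999).
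\item[(BT)] Let $u_j\le0$ be psh on a polydisc, with $\limsup u_j\not\equiv-\infty$. The upper semicontinuous regularization of $\limsup u_j$ is psh, and equals $\limsup u_j$ outside a pluripolar set (Bedford and Taylor, 1982). A pluripolar set meets $\R^d$ in a Lebesgue null set; this also follows from Lemma~\ref{lem:twoconst}.
\item[(OT)] Let $u$ be psh on a polydisc $U$ centered at $0$, with $u(0)>-\infty$. There is a holomorphic $G$ on $U$ with $G(0)=e^{u(0)}$ and $\int_U|G|^2e^{-2u}\le C$, where $C$ depends only on $U$ (Ohsawa and Takegoshi, 1987).
\end{itemize}

\begin{lemma}[Two-point bound]\label{lem:twopoint}
Let $\mathcal F$ be $\Sigma(s,L)$ or $\A$. Along a sequence of sample sizes, let $g_n$ be real Borel functions on $\dom$ with $\int g_n^2\le C/n$ and $\sqrt n\,|g_n(0)|\to\infty$. Assume that $|g_n|\le c_1$, where $c_1$ is a small constant depending on $\dom$ and $L$. If $\mathcal F=\Sigma(s,L)$, assume that $g_n$ satisfies \eqref{eq:holder} for some $q\in\Pol_{m(s)}$. If $\mathcal F=\A$, assume that $g_n$ extends from $\V(\rho)$ to a holomorphic function bounded by $c_1$ on $\DD_R$. Then $N_n(\mathcal F)\ge c|g_n(0)|$ for large $n$ in the sequence. In addition, $N_n(\A)\ge cn^{-1/2}$ on every domain.
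\end{lemma}

\begin{proof}
Let $f_0$ be the uniform density, $\bar g_n$ the mean of $g_n$ on $\dom$, and $f_1=f_0+g_n-\bar g_n$. Both densities belong to $\mathcal F$, and their $\chi^2$ divergence is $O(1/n)$. The divergence between the two product measures is therefore bounded. Theorem~2.2 of Tsybakov (2009) gives $N_n(\mathcal F)\ge c|g_n(0)-\bar g_n|$, and $\bar g_n=O(n^{-1/2})$. For the last claim, apply the same inequality to $g_n(x)=n^{-1/2}\sum_ix_i^2$.
\end{proof}

If $G$ is holomorphic on $\DD_R$, the function $\operatorname{Re}G$ on $\R^d$ extends to $\{G(z)+\overline{G(\bar z)}\}/2$. For the class $\A$, we may thus apply the lemma to small multiples of $\1_{\V(\rho)}\operatorname{Re}G$.

For a polynomial $P$, let $P_l$ be its homogeneous part of degree $l$, and let $|P_l|_*$ be the maximum of $|P_l|$ on the Euclidean unit sphere.

\begin{lemma}\label{lem:sublevel}
Let $P\in\Pol_m$ and $0\le l\le m$, and let $E\subset[-1,1]^d$ have positive measure. With $C$ depending only on $d$ and $m$,
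\[
|P_l|_*\le C\Big\{\Leb(E)^{-l}\sup_E|P|+\max_{i>l}|P_i|_*\Big\}.
\]
\end{lemma}

\begin{proof}
Fix a small $\varepsilon_0=\varepsilon_0(d,m)$. We may assume that $\max_{i>l}|P_i|_*<\varepsilon_0|P_l|_*$. Choose a Euclidean unit vector $\xi$ with $|P_l(\xi)|=|P_l|_*$. On the cube,
\[
|\partial_\xi^lP|\ge l!\,|P_l|_*-C\varepsilon_0|P_l|_*\ge|P_l|_*/2 .
\]
This settles the case $l=0$. For $l\ge1$, apply (S) on the lines parallel to $\xi$ and integrate over these lines. This gives $\Leb(E)\le C(\sup_E|P|/|P_l|_*)^{1/l}$.
\end{proof}

For a psh function $u$, write $M(r)=\max_{\|z\|\le r}u(z)$. Recall that $M$ is a nondecreasing convex function of $\log r$.

\begin{lemma}[One scale]\label{lem:twoconst}
For each $\varepsilon\in(0,1)$ there is $A=A(d,\varepsilon)>1$ with the following property. Let $u$ be psh near $\overline{\DD}_{Ar}$. Suppose that $u\le b$ on a set $E\subset[-r,r]^d$ with $\Leb(E)\ge\vartheta(2r)^d>0$. Then
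\[
\{M(r)-b\}_+\le(1-\gamma)\{M(Ar)-b\}_+,\qquad \gamma=\frac{(1-\varepsilon)\log A}{\log(A/\vartheta)}.
\]
\end{lemma}

\begin{proof}
We may assume $M(Ar)>b$, and normalize so that $r=1$, $b=0$ and $M(A)=1$.

Consider one variable first. Let $a>3$, and let $\varphi$ be subharmonic near $\{|z|\le a\}$ and at most $1$ on this disc. Suppose that $\varphi\le0$ on a set $F\subset[-1,1]$ of length at least $2\vartheta'$. By inner regularity we may take $F$ compact. The Green potential
\[
U(z)=\frac1{\Leb(F)}\int_F\log\frac{|a^2-zy|}{a|z-y|}\rd y
\]
is continuous on the disc, harmonic off $F$, and zero on $|z|=a$. The mean of $-\log|z-y|$ over $F$ is at most $\log(e/\vartheta')$, so $U\le U_0:=\log(2ea/\vartheta')$. For $|z|\le1$, we have $U\ge\log\{(a^2-1)/(2a)\}\ge\log(a/3)$. The maximum principle gives $\varphi+U/U_0\le1$. Hence
\begin{equation}\label{eq:onedim}
\varphi\le1-\Gamma(a,\vartheta')\ \text{ on }\{|z|\le1\},\qquad \Gamma(a,\vartheta')=\frac{\log(a/3)}{\log(2ea/\vartheta')}.
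\end{equation}

Now let $x\in[-1,1]^d$. By polar coordinates around $x$, there is a real direction $\xi$ with $\|\xi\|=1$ such that $\{y\in[0,1]:x+2y\xi\in E\}$ has length at least $2c_d\vartheta$. Apply \eqref{eq:onedim} to $\varphi(z)=u(x+2z\xi)$ with $a=(A-1)/2$. This shows that $u\le1-g$ on the real cube, where $g=\Gamma(a,c_d\vartheta)$.

Next, make the coordinates complex one at a time. At each step, apply \eqref{eq:onedim} to $(u-1+g)/g$ in that coordinate, with radius $A$ and $F=[-1,1]$. This replaces $g$ by $g\,\Gamma(A,1)$. After $d$ steps,
\[
M(1)\le1-\Gamma(a,c_d\vartheta)\,\Gamma(A,1)^d .
\]
As $A\to\infty$, the ratio of the last product to $\log A/\log(A/\vartheta)$ tends to $1$, uniformly in $\vartheta\in(0,1]$.
\end{proof}

\begin{lemma}[Many scales]\label{lem:iterate}
Let $A=A(d,\varepsilon)$ and $C_\varepsilon=\log2+(d+1)\log A$. Let $u$ be psh near $\overline{\DD}_{Ah}$. Suppose that, for each $\tau\in[r,h]$, we have $u\le b$ on a subset of $\V(\tau)$ of measure at least $v(\tau)/2$. Then
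\[
u(0)\le b+\{M(Ah)-b\}_+\exp\{-\mathcal W_\varepsilon(r,h)\}.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:twoconst} at each radius $r_j=A^{-j}h$ with $j\ge0$ and $r_j\ge r$. The corresponding constant is $\gamma_j=(1-\varepsilon)\log A/\{\log(2A)+\Lambda(r_j)\}$. Since $v$ is nondecreasing, $\Lambda(r_j)\le\Lambda(\tau)+d\log A$ for $\tau\in[r_{j+1},r_j]$. Thus $\gamma_j\ge\mathcal W_\varepsilon(r_{j+1},r_j)$, and $\prod_j(1-\gamma_j)\le\exp\{-\mathcal W_\varepsilon(r,h)\}$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stability}
Let $h\le\rho$ and $0<\omega'<\omega(h)$. There is $C$ such that $|G(0)|\le C\|G\|_{L^2(\V(h))}^{\omega'}$ for all holomorphic $G$ on $\DD_R$ with $|G|\le1$.
\end{lemma}

\begin{proof}
Otherwise there are such functions $G_j$, with norms $e^{-\lambda_j}$, for which $|G_j(0)|>e^{j-\omega'\lambda_j}$. The norms are nonzero because $G_j\not\equiv0$ and $v(h)>0$. Also $\lambda_j\ge j$, because $|G_j(0)|\le1$.

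The psh functions $u_j=\lambda_j^{-1}\log|G_j|$ satisfy $u_j\le0$ and $u_j(0)\ge-\omega'$. By Markov's inequality, the subset of $\V(h)$ where $u_j>-1+\eta$ has measure at most $e^{-2\eta\lambda_j}$. By the Borel--Cantelli lemma, $\limsup u_j\le-1$ almost everywhere on $\V(h)$. By (BT), the regularization $u$ of $\limsup u_j$ is admissible in the definition of $\omega(h)$. But $-u(0)\le\omega'$, a contradiction.
\end{proof}

The last lemma turns thinness into a holomorphic function that is exponentially small in $L^2$ on the domain near $0$. It needs no regularity of $\dom$.

\begin{lemma}\label{lem:realize}
Suppose that $\dom$ is thin at $0$, and let $\eta>0$. There are $r\in(0,\rho)$ and $C$ such that, for all large $\lambda$, some holomorphic $G$ on $\DD_R$ satisfies
\[
|G|\le C,\qquad G(0)=e^{-\eta\lambda},\qquad \int_{\V(r)}|G|^2\le Ce^{-2\lambda}.
\]
\end{lemma}

\begin{proof}
Let $B=9(d+2)$. After a shift and a rescaling, thinness provides a psh function $u_0$ with $u_0(0)=0$ and $u_0\le-B$ almost everywhere on $\dom$ near $0$. Choose $r_1>0$ small enough that $u_0<\eta/2$ near $\overline{\DD}_{r_1}$. Let $u_1(z)=\eta/2+\kappa\log(\|z\|/r_1)$, with $\kappa>0$ small enough that $u_1\le\eta$ on $\DD_{3R}$. Set
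\[
u=\max(u_0,u_1)-\eta\ \text{ on }\DD_{r_1},\qquad u=u_1-\eta\ \text{ on }\DD_{3R}\setminus\DD_{r_1}.
\]
Since $u_0<u_1$ near $\{\|z\|=r_1\}$, the function $u$ is psh. It satisfies $u\le0$ and $u(0)=-\eta$. For small $r$, we also have $u\le-B$ almost everywhere on $\V(r)$.

By (OT), there is $G$ with $G(0)=e^{-\eta\lambda}$ and
\begin{equation}\label{eq:OT}
\int_{\DD_{3R}}|G|^2e^{-2\lambda u}\le C.
\end{equation}
As $u\le0$, both $G$ and its gradient are bounded on $\DD_{2R}$, uniformly in $\lambda$.

Tile $\R^d$ by cubes of half-side $a=ce^{-\lambda}$, and keep those that meet $\V(r)$. For small $c$, the oscillation of $G$ on the polydisc of radius $a$ around the center of such a cube is at most $e^{-\lambda}$. The cubes on which $|G|\le2e^{-\lambda}$ contribute $O(e^{-2\lambda})$ to $\int_{\V(r)}|G|^2$.

Consider any other cube, with center $x$, and let $M_x(\tau)=\max_{\|z-x\|\le\tau}u(z)$. On its polydisc, $|G|\ge e^{-\lambda}$. Hence \eqref{eq:OT} gives $a^{2d}e^{-2\lambda}e^{-2\lambda M_x(a)}\le C$, so that $M_x(a)\ge-(d+2)$ for large $\lambda$. Let $A=A(d,1/2)$. Since $M_x(R)\le0$, convexity in the logarithm of the radius yields
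\[
M_x(Aa)-M_x(a)\le\frac{(d+2)\log A}{\log(R/a)}\le\frac{2(d+2)\log A}{\lambda}.
\]
Let $\vartheta$ be the fraction of the cube occupied by $\V(r)$. If $\vartheta>0$, Lemma~\ref{lem:twoconst}, centered at $x$ and with $b=-B$, gives
\[
M_x(Aa)-M_x(a)\ge\gamma\{M_x(Aa)+B\}\ge\frac{4(d+2)\log A}{\log(A/\vartheta)}.
\]
Comparing the two displays shows that $\vartheta\le Ae^{-2\lambda}$. Since $G$ is bounded, these cubes also contribute $O(e^{-2\lambda})$.
\end{proof}

\section{Proofs of the propositions and theorems}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Call $s'>0$ valid if $s'\le s$ in the H\"older case. In the analytic case, every $s'>0$ is valid. We claim that there is $L_1$ such that, for each $f$ in the class and each valid $s'$, some $q\in\Pol_{m(s')}$ satisfies
\begin{equation}\label{eq:valid}
f(x)\le L_1,\qquad |f(x)-q(x)|\le L_1(\|x\|/\rho)^{s'},\qquad x\in\V(\rho).
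\end{equation}
In the H\"older case, the polynomial in \eqref{eq:holder} has $L^1(\V(\rho))$ norm at most $1+L\rho^sv(\rho)$. Its coefficients are thus uniformly bounded, and it suffices to truncate it. In the analytic case, the homogeneous Taylor term of degree $l$ is at most $L(\|x\|/R)^l$ by Cauchy's inequality, so $L_1=L/(1-\rho/R)$ works.

The kernel $T=H_{s'}^\top(0)H_{s'}$ satisfies $\int Tqw_{s'}=q(0)=f(0)$ and $\int T^2w_{s'}=K_{s'}$. As $w_{s'}\le1$, each summand in \eqref{eq:estimator} has variance at most $L_1K_{s'}$. Since $v$ is continuous, the map $x\mapsto v(\|x\|)$ sends Lebesgue measure on $\V(\rho)$ to Lebesgue measure on $[0,v(\rho)]$. By the Cauchy--Schwarz inequality, the squared bias is at most
\[
K_{s'}\int(f-q)^2w_{s'}\le L_1^2K_{s'}\int_0^{v(\rho)}\min\Big(1,\frac1{ny}\Big)\rd y\le CK_{s'}\frac{\log n}n .
\]

Let $s_i$ be valid. By Chebyshev's inequality, each block average is within $C(K_{s_i}\log n/n)^{1/2}$ of $f(0)$ with probability at least $3/4$. For large $n$, this distance is at most $\Delta_i$. Hoeffding's inequality then shows that $f(0)\notin I_i$ with probability at most $e^{-2N}\le n^{-2}$.

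Suppose that $f(0)\in I_i$ for all valid $s_i$. The selected intersection then lies in each of these intervals, and the error is at most $2\Delta_i$ for each of them. Truncation does no harm once $\log n\ge L_1$. The complementary event contributes at most $N^2n^{-2}(\log n)^2$ to the squared risk. This is less than $\Delta_i^2$ for large $n$, because $K_{s_i}\ge1/v(\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wiener}]
Let $u=\log|P|$ and $b=\frac12\log\{2/v(r)\}$. By Markov's inequality, the hypothesis of Lemma~\ref{lem:iterate} holds. Since $P$ has degree at most $m$, we have $M(Ah)\le M(h)+m\log A$. Combining this with Lemma~\ref{lem:twoconst} at radius $h$ gives
\begin{equation}\label{eq:growth}
\{M(Ah)-b\}_+\le\frac{m\log A}{\gamma_0}\le m\,\frac{C_\varepsilon+\Lambda(h)}{1-\varepsilon},
\end{equation}
with $\gamma_0$ as in the proof of Lemma~\ref{lem:iterate}. That lemma now gives the result.
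\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
We show that $K_s/n\le Cn^{-2\theta^\star(s)}$ for large $n$, locally uniformly in $s$. The risk bound then follows from Proposition~\ref{prop:oracle}, because $\theta^\star$ is locally Lipschitz and the grid has mesh at most $1/\log n$.

Let $Q\in\Pol_{m(s)}$ satisfy $\int Q^2w_s\le1/n$. For every $r\le\rho$,
\[
\int_{\V(r)}Q^2\le n^{-1}+(r/\rho)^{2s}v(r).
\]
Taking $r=\rho$ shows that all coefficients of $Q$ are bounded. For general $r$, Markov's inequality and Assumption~\ref{ass:vol} give $|Q|\le C(r^s+n^{-1/2}r^{-\alpha/2})$ on half of $\V(r)$. After rescaling by $1/r$, this half has measure at least $cr^{k-1}$. Put $b_l=\alpha/2+kl$. Lemma~\ref{lem:sublevel}, applied to $Q(r\,\cdot)$, yields
\begin{equation}\label{eq:recursion}
|Q_l|_*\le C\Big(r^{s-kl}+n^{-1/2}r^{-b_l}+\max_{i>l}|Q_i|_*\,r^{i-l}\Big).
\end{equation}

We use a different radius for each degree. Define
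\[
\pi_l=\prod_{i\ge l}\frac{b_i}{b_i+\sigma_i},\qquad \theta_l=\frac{1-\pi_l}2,\qquad \tau_l=\frac{\pi_l}{2b_l}.
\]
Then $\theta_0=\theta^\star(s)$, and
\[
\frac12-b_l\tau_l=\theta_l,\qquad \theta_l-\theta_{l+1}=\sigma_l\tau_l,\qquad \frac{\tau_{l+1}}{\tau_l}=\frac{b_l+\sigma_l}{b_l+k}\le1 .
\]
If $kl<s$, then $\sum_{i\ge l}\sigma_i\le s-kl$. For such $l$ and all $i>l$, it follows that
\begin{equation}\label{eq:exponents}
\theta_l\le(s-kl)\tau_l,\qquad \theta_l\le\theta_i+(i-l)\tau_l .
\end{equation}

We prove by descending induction that $|Q_l|_*\le Cn^{-\theta_l}$. If $kl\ge s$, then $\theta_l=0$ and the claim is the bound on the coefficients. If $kl<s$, take $r=n^{-\tau_l}$. This radius is at most $\rho$ for large $n$. Indeed, if $j$ is the largest index with $kj<s$, then $\tau_l\ge\tau_j=1/(2b_j+2\sigma_j)\ge1/(2s+\alpha)$. The middle term in \eqref{eq:recursion} equals $n^{-\theta_l}$. The other two are $O(n^{-\theta_l})$ by \eqref{eq:exponents} and the induction hypothesis. At $l=0$ we obtain $|Q(0)|\le Cn^{-\theta^\star(s)}$, as required.

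For \eqref{eq:deficit}, let $J$ be the number of indices with $\sigma_l=1$, so that $kJ>s-1$. Then
\[
\pi_0\le\exp\Big(-\sum_{l<J}\frac2{\alpha+2+2kl}\Big)\le\Big(\frac{\alpha+2}{\alpha+2+2kJ}\Big)^{1/k}\le\Big(\frac{\alpha+2}{\alpha+2s}\Big)^{1/k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:zeroone}]
Suppose that $v(h)\le Ch^{\alpha'}$ along a sequence $h\to0$, where $\alpha'>0$. The function $g(x)=L(h^s-\|x\|^s)_+$ satisfies \eqref{eq:holder} with $q=Lh^s$. Lemma~\ref{lem:twopoint}, with $n=\lfloor h^{-2s-\alpha'}\rfloor$, gives
\begin{equation}\label{eq:bump}
\theta(\Sigma(s,L))\le s/(2s+\alpha').
\end{equation}
The choice $\alpha'=d$ is always allowed, so the first claim follows from Theorem~\ref{thm:holder}. If Assumption~\ref{ass:vol} fails for every $\alpha$, then every $\alpha'$ is allowed. The exponent is then $0$, since the minimax risk is bounded by \eqref{eq:valid}.
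\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analytic}]
\emph{Item 1.} Apply Lemma~\ref{lem:twoconst} with $\varepsilon=1/2$, $b=-1$ and $r=\min\{\rho,R/(2A)\}$. Every function admissible for $\omega$ satisfies $u(0)\le-\gamma$, so $\omega>0$.

Let $\hat p$ be the orthogonal series estimator of $f$ on $\Pol_m\subset L^2(\V(\rho))$, with $m=\lceil\log n/\log(R/\rho)\rceil$. By Taylor's formula and the usual variance bound,
\[
\EE\|\hat p-f\|^2_{L^2(\V(\rho))}\le C(\rho/R)^{2m}+L\dim(\Pol_m)/n\le C(\log n)^d/n .
\]
Consider the holomorphic functions bounded by $L$ on $\DD_R$ that are real on $\V(\rho)$. They are determined by their restrictions to $\V(\rho)$, which form a compact convex subset of $L^2(\V(\rho))$. Let $\hat F$ be the projection of $\hat p$ onto this set. It is at least as close to $f$ as $\hat p$ is. By Lemma~\ref{lem:stability} and Jensen's inequality, $\hat F(0)$ has risk at most $C\{(\log n)^d/n\}^{\omega'/2}$ for every $\omega'\in(0,\omega)$.

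\emph{Item 2.} The lower bound is in Lemma~\ref{lem:twopoint}. For the upper bound, we use the last grid point $s=N$. Since $n4^{-N}\le1$, we have $w_N\ge1/\{1+v(\rho)\}$ on $\V(\rho/2)$. Therefore
\begin{equation}\label{eq:KN}
K_N\le C\sup\Big\{P(0)^2:\ P\in\Pol_N,\ \int_{\V(\rho/2)}P^2\le1\Big\}.
\end{equation}
By \eqref{eq:growth} with $r=h=\rho/2$, and the growth bound for polynomials, such a $P$ is at most $e^{C_1N}$ in modulus on $\DD_R$. As $\omega(\rho/2)=1$, Lemma~\ref{lem:stability} gives $|P(0)|\le Ce^{(1-\omega')C_1N}$ for every $\omega'<1$. Hence $K_N=n^{o(1)}$, and Proposition~\ref{prop:oracle} applies.

\emph{Item 3.} Take $r$ and $G$ from Lemma~\ref{lem:realize} with $\eta=1/2$. Put $H=dR^2/r^2$ and
\[
G_1(z)=\exp\Big(-H\lambda-\lambda r^{-2}\sum_iz_i^2\Big).
\]
Then $|G_1|\le1$ on $\DD_R$. On $\R^d$ we have $|G_1|\le e^{-H\lambda}$, and $|G_1|\le e^{-(H+1)\lambda}$ outside $[-r,r]^d$. The product $GG_1$ is thus bounded, has $L^2(\V(\rho))$ norm $O(e^{-(H+1)\lambda})$, and equals $e^{-(H+1/2)\lambda}$ at $0$. Lemma~\ref{lem:twopoint}, with $\lambda=\log n/(2H+2)$, gives $N_n(\A)\ge cn^{-1/2+1/(4H+4)}$.

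\emph{Item 4.} By item~2, we may assume that $\dom$ is thin at $0$. Items~1 and~3 then show that $\omega<1$. Fix $\eta>0$ with $\omega+3\eta<1$, and take $r$ and $G$ from Lemma~\ref{lem:realize}. Let $u$ be admissible for $\omega$, with $u(0)\ge-\omega-\eta$.

Let $F$ be the compact set of points of the closure of $\V(\rho)$ with $\|x\|\ge r$. The set $\V(\rho)$ is not thin at these points, so $u\le-1$ everywhere on $F$. By upper semicontinuity, for small $\delta>0$ the function $u(z/(1+\delta))$ is at most $-1+\eta$ on a fixed complex neighborhood of $F$. Apply (OT) to $\lambda u(z/(1+\delta))$ on $\DD_{(1+\delta)R}$. By the mean value inequality, the resulting function $G_2$ satisfies
\[
|G_2|\le C\ \text{ on }\DD_R,\qquad |G_2|\le Ce^{-(1-\eta)\lambda}\ \text{ on }F,\qquad G_2(0)\ge e^{-(\omega+\eta)\lambda}.
\]
Thus $GG_2$ has $L^2(\V(\rho))$ norm $O(e^{-(1-\eta)\lambda})$, and its value at $0$ is at least $e^{-(\omega+2\eta)\lambda}$. Lemma~\ref{lem:twopoint}, with $\lambda=\log n/(2-2\eta)$, gives $N_n(\A)\ge cn^{-(\omega+2\eta)/(2-2\eta)}$. Let $\eta\to0$ and use item~1.
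\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wiener}]
For small $\tau$, we have $C_\varepsilon+\Lambda(\tau)\le2\lvert\log v(\tau)\rvert$. Thus \eqref{eq:test} implies that $\mathcal W_\varepsilon(r,h)\to\infty$ as $r\to0$. If $u$ is psh near $0$ and $u\le b$ almost everywhere on $\dom$ near $0$, Lemma~\ref{lem:iterate} gives $u(0)\le b$. Hence $\dom$ is not thin at $0$.

For \eqref{eq:second}, we may assume $k>1$, by increasing $\alpha$ slightly. Take $h=\rho/2$ and $r=he^{-T}$ with $T\ge1$. Assumption~\ref{ass:vol} gives $C_\varepsilon+\Lambda(\tau)\le C+(k-1)\log(h/\tau)$ for $\tau\le h$. By \eqref{eq:KN} and Proposition~\ref{prop:wiener},
\[
\log K_N\le C+\alpha T+CN\,T^{-(1-\varepsilon)/(k-1)}.
\]
The choice $T=N^{(k-1)/(k-\varepsilon)}$ makes the right-hand side $O(T)$. Take $\varepsilon$ small and apply Proposition~\ref{prop:oracle}.
\end{proof}

The last two proofs share some notation. On a zigzag cusp, call \emph{leg $j$} the part where $a_j\le x_1\le a_{j-1}$. Let $\psi_j$ be the affine function that agrees with the zigzag on $[a_j,a_{j-1}]$. Its slope is at most $2$ in absolute value, and $|\psi_j(0)|=a_ja_{j-1}/(a_{j-1}-a_j)\ge a_j$. Therefore $\ell_j(z)=\{\psi_j(z_1)-z_2\}/\psi_j(0)$ satisfies
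\begin{equation}\label{eq:lines}
\ell_j(0)=1,\qquad |\ell_j(z)|\le1+3\|z\|/a_j\ \text{ on }\C^2,\qquad |\ell_j(x)|\le\chi(x_1)/a_j\ \text{ on leg }j.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:zigzag}]
\emph{Item 1.} Theorem~\ref{thm:holder} gives $\theta(\Sigma(s,L))\ge\theta^\star(s)$. For $s\le1$, the converse is \eqref{eq:bump}. Let $1<s\le k+1$ and $\sigma=(s-k)_+$. For large $j$, put
\[
h=a_j^{(\alpha+2)/(\alpha+2k)}\in[a_j,a_{j-1}],\qquad n=\lfloor h^{-\alpha-2k-2\sigma}\rfloor,\qquad \delta=(L/7)\,a_{j-1}^sh^\sigma a_j .
\]
Let $q=\delta\ell_j$ and $g=q\1_{\{x_1\le h\}}$. On the part of leg $j$ where $x_1>h$, we have $|q|\le Lh^\sigma x_1^k\le Lx_1^s$. On the whole domain, $|q|\le La_{j-1}^s$. Hence $g$ satisfies \eqref{eq:holder} and tends to $0$ uniformly. Moreover, $|q|\le7\delta$ for $x_1\le a_j$, so
\[
\int g^2\le C\big(\delta^2a_j^\alpha+h^{2\sigma+2k+\alpha}\big)\le C/n .
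\]
Since $t_j=j\,t_{j-1}$, we have $a_{j-1}=n^{-o(1)}$. Thus $g(0)=n^{-1/2-o(1)}a_j^{-\alpha/2}=n^{-\theta^\star(s)-o(1)}$, and Lemma~\ref{lem:twopoint} applies.

\emph{Item 2.} Let $\beta=e/(k-e)$. Since $e^\beta>1+\beta$,
\begin{equation}\label{eq:slack}
(1-e^{-\beta})^{-1}<1+1/\beta=k/e .
\end{equation}
For integers $1\le i<j$ and a constant $H\ge1$, define
\[
P=\prod_{i<l\le j}\ell_l^{\,m_l},\qquad m_l=\lceil H\mu_l\rceil,\qquad \mu_l=e^{(1+\beta)(j-l)}.
\]
Note that $P(0)=1$ and $\mu_lt_l=t_je^{\beta(j-l)}$.

Let $i<l\le j+1$, and let $x\in\dom$ with $x_1\le a_{l-1}$. For $i<p<l$, \eqref{eq:lines} gives $\log|\ell_p(x)|\le6a_{l-1}/a_p\le6\exp(1-e^{l-1-p})$. These factors together contribute at most $CH\mu_l$ to $\log|P(x)|$, where $C$ depends only on $k$. In particular, $|P|\le e^{CH}$ for $x_1\le a_j$.

Now suppose that $l\le j$ and that $x$ lies on leg $l$. Then $\log|\ell_l(x)|\le t_l-kt_l/e$, and $\log|\ell_p(x)|\le t_p+2$ for $p>l$. Summing all the contributions,
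\[
\log|P(x)|\le\mu_lt_l\Big\{\frac{CH}{t_l}+\frac{H+1}{1-e^{-\beta}}-\frac{Hk}e\Big\}.
\]
By \eqref{eq:slack}, we can fix $i_0$ and then $H$ so that the expression in braces is at most $-\alpha$ for all $l>i_0$. For $i\ge i_0$, we thus have $|P|\le e^{-\alpha t_j}$ on legs $i+1,\dots,j$. For any fixed $R'\ge2$, we conclude that
\begin{equation}\label{eq:testpoly}
\int_{\dom\cap\{x_1\le a_i\}}P^2\le Ce^{-\alpha t_j},\qquad \deg P\le C_0e^{(1+\beta)(j-i)},\qquad \max_{\|z\|\le R'}\log|P|\le Ct_je^{\beta(j-i)}.
\end{equation}

For the class $\Sigma(s,L)$ with $s$ large, let $j-i$ be the largest integer $J$ with $C_0e^{(1+\beta)J}<s$. Then $P\in\Pol_{m(s)}$ and $e^J\asymp s^{1-e/k}$. Put $\delta=n^{-1/2}e^{\alpha t_j/2}$ and $g=\delta P\1_{\{x_1\le a_i\}}$, so that $\int g^2\le C/n$. We have
\[
a_i^{-s}\sup_\dom|\delta P|\le n^{-1/2}\exp\big\{t_j(\alpha/2+Ce^{\beta J}+se^{-J})\big\}\le n^{-1/2}\exp(C_1t_js^{e/k}),
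\]
with $C_1$ independent of $s$. Choose the largest $j$ with $C_1t_js^{e/k}\le(\log n)/4$. For large $n$, we have $i=j-J\ge i_0$, and the last display is at most $n^{-1/4}$. Hence $g$ satisfies \eqref{eq:holder} with $q=\delta P$ and tends to $0$ uniformly. As $t_j\ge cs^{-e/k}\log n$, Lemma~\ref{lem:twopoint} gives the first bound.

For the class $\A$, take $i=i_0$ and $G(z)=P(z)\exp(-C_2t_j^{1+\beta}z_1^2)$. By \eqref{eq:testpoly}, for large $C_2$ we have $|G|\le e^{-\alpha t_j}$ on $\dom\cap\{x_1>a_{i_0}\}$. Thus $G(0)=1$, $\int_\dom G^2\le Ce^{-\alpha t_j}$, and $\log|G|\le C_3t_j^{1+\beta}$ on $\DD_R$. Choose the largest $j$ with $(C_3+\alpha)t_j^{1+\beta}\le(\log n)/4$, so that $t_j\asymp(\log n)^{1-e/k}$. Lemma~\ref{lem:twopoint}, applied to $n^{-1/2}e^{\alpha t_j/2}G\1_{\V(\rho)}$, gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cusps}]
\emph{Item 1.} Let $u$ be psh near $0$, with $u\le b$ almost everywhere on $\dom$ near $0$. The domain has positive lower density at each point $(\tau,\psi(\tau))$ with $0<\tau<1$. By Theorem~\ref{thm:wiener}, $u\le b$ at these points for small $\tau$. Write $a=p/q$ and let $\varphi(\zeta)=u(\zeta^q,\zeta^p)$. If $\psi=0$, let $\varphi(\zeta)=u(\zeta,0)$. Then $\varphi$ is subharmonic near $0$ and at most $b$ on an interval $(0,\tau_0)$. An interval is not thin at its endpoint, by Theorem~\ref{thm:wiener} with $d=1$. Hence $u(0)=\varphi(0)\le b$.

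For the other two items we use the following remark. Suppose that $u_j$ is psh on $\DD_1$, with $u_j(0)=0$ and $u_j\le\varepsilon_j$, where $\sum\varepsilon_j<\infty$. Suppose also that $u_j\le-1$ on $\dom\cap\{y_j\le x_1\le y_{j-1}\}$ for all large $j$, where $y_j\downarrow0$. For large $J$, the sum $\sum_{j\ge J}u_j$ is psh, vanishes at $0$, and is at most $-1/2$ on $\dom\setminus\{0\}$ near $0$. So $\dom$ is thin at $0$.

\emph{Item 2.} One direction is Theorem~\ref{thm:wiener}. Suppose that \eqref{eq:test} fails. By \eqref{eq:cuspvol}, $v(h)\ge(h/4)\chi(h/4)\ge\chi(h/4)^2$. Hence $\int^\infty\mathrm{d}y/\lvert\log\chi(e^{-y})\rvert$ converges. Put $\Lambda_j=\lvert\log\chi(a_{j-1})\rvert$. For large $j$, the integral over $[t_{j-2},t_{j-1}]$ is at least $ct_j/\Lambda_j$, so $\sum_jt_j/\Lambda_j$ converges. By \eqref{eq:lines}, the function $u_j=2\Lambda_j^{-1}\log|\ell_j|$ is at most $2(t_j+2)/\Lambda_j$ on $\DD_1$. On leg $j$, it is at most $2(t_j-\Lambda_j)/\Lambda_j\le-1$ for large $j$. The remark applies.

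\emph{Item 3.} For an integer $m\ge2$, let $D=m^2-1$. The $D+1$ numbers $\mu=i+i'\sqrt2$, with integers $0\le i,i'<m$, lie in $[0,3m]$. They are $1/(3m)$-separated, because $|p^2-2q^2|\ge1$ for all integer pairs $(p,q)\ne(0,0)$. Put
\[
\Pi_\mu=\prod_{\mu'\ne\mu}(\mu-\mu'),\qquad P^{(m)}(z)=\sum_\mu\frac{\Pi_0}{\Pi_\mu}\,z_1^iz_2^{i'}.
\]
Then $P^{(m)}(0)=1$. We have $|\Pi_0|\le(3m)^D$ and $D!\ge(m^2/4)^D$. If exactly $p$ nodes lie below $\mu$, then $|\Pi_\mu|\ge(3m)^{-D}p!(D-p)!\ge(6m)^{-D}D!$. Hence all coefficients are at most $72^D$ in absolute value. On $\DD_1$, both $P^{(m)}$ and its derivative in $z_2$ are therefore bounded by $m^372^D$.

The quantity $P^{(m)}(\tau,\tau^{\sqrt2})/\Pi_0$ is the divided difference of order $D$ of the function $\mu\mapsto\tau^\mu$. For $0<\tau\le1$, the mean value theorem for divided differences gives
\[
|P^{(m)}(\tau,\tau^{\sqrt2})|\le\frac{(3m)^D\lvert\log\tau\rvert^D}{D!}\le\Big(\frac{12\lvert\log\tau\rvert}{m}\Big)^D .
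\]
On the part of the cusp where $m^{-6}\le x_1\le m^{-3}$, the width is at most $e^{-m^3}$. So, for large $m$, we have there
\[
|P^{(m)}|\le\Big(\frac{72\log m}m\Big)^D+m^372^De^{-m^3}\le m^{-D/3}.
\]
Take $m_j=2^{2^j}$, $D_j=m_j^2-1$ and $u_j=3\log|P^{(m_j)}|/(D_j\log m_j)$. Then $u_j\le C2^{-j}$ on $\DD_1$. For large $j$, we have $u_j\le-1$ on the part of the cusp where $m_{j+1}^{-3}\le x_1\le m_j^{-3}$. The remark applies once more.
\end{proof}

\end{document}
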